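# Paging with Support Vectors: The Competitive Ratio of Adaptive Nyström Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel learning becomes tractable when points are embedded in the span of a small dictionary. Second-order methods with regret guarantees let this dictionary grow, because some streams defeat every dictionary of fixed size. Those streams also defeat a dictionary chosen with knowledge of the future. We therefore ask how well an online dictionary of $m$ points can compete with the best clairvoyant sequence of $k$-dimensional embeddings, when both pay their squared embedding error plus $\gamma$ for each new direction. Let $\kappa$ bound the trace of the kernel matrix in units of $\gamma$. We show that, for all fixed $k\le m$, the optimal competitive ratio is

$$(1+o(1))\,\frac{m}{m-k+1}\cdot\frac{\log\kappa}{\log\log\kappa}\qquad(\kappa\to\infty).$$

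It is attained by LEASE, a rule that stores $m$ weighted points and takes $\mathcal O(m^2)$ time per step. The lower bound holds even for randomized rules with unlimited memory that may use arbitrary subspaces. As a consequence, we obtain a second-order learner whose per-step cost depends on the dimension that the data occupy at any one time. This can be far below the effective dimension of the whole stream.

## 1 Introduction

In *online kernel learning* (OKL), a learner predicts on a stream of $T$ points and competes with the best function in a reproducing kernel Hilbert space (RKHS). Exact methods keep every point as a *support vector* (SV). PROS-N-KONS, due to Calandriello, Lazaric and Valko [4], instead projects each point on the span of a dictionary of SVs and takes Newton steps there. Its regret has two sources: the error of the projection, and a charge for each change of the dictionary.

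The dictionary of [4] never loses a point, so its size follows the effective dimension of the entire past. If the data drift, the learner keeps paying for directions that no longer occur. The argument given in [4] against insertion and removal on a fixed budget is that an adversary can cycle through more directions than the budget holds. That stream, however, is hard for *every* small embedding. It leaves open whether a budgeted dictionary can succeed whenever *some* small, slowly changing embedding does.

This is a paging problem. The dictionary is the cache, and a request is served for free if it lies in the *span* of the cache. Unlike pages, directions can be combined, and they can be revealed with gradually increasing precision.

**Contributions** We formulate this problem and determine its competitive ratio. Write $\rho=m/(m-k+1)$ and $\Lambda=\log\kappa/\log\log\kappa$.

1. We give an efficient insertion and removal rule, LEASE, with ratio $(1+o(1))\rho\Lambda$ (Thm. 1).
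2. We prove a lower bound with the same leading constant (Thm. 2).
3. We show that the ratio is at most $24\rho\Lambda$ for all $k\le m$, including budgets with no slack, using an inefficient rule (Thm. 3).
4. We convert these guarantees into regret bounds for a second-order learner on a fixed budget (Thm. 4).

**Related work** Jézéquel et al. [14] and Li and Liao [15] remove the restarts of [4] for the squared loss, but their dictionaries also only grow. Budgeted methods remove a random SV [6], the oldest one [9], or the least informative one [7]. Sheikholeslami et al. [18] combine importance with recency to track a moving subspace. To our knowledge, none of these rules has been shown to compete with the best sequence of embeddings.

Online column subset selection [2, 3] competes with one fixed subspace and keeps more than $k$ columns by logarithmic factors. Consistent low-rank approximation [21] bounds the movement of a subspace that must stay nearly optimal for every prefix. In our problem the comparator moves and is charged for moving, and $2k$ data points suffice for the optimal order.

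Several of our ideas come from competitive analysis. The factor $\rho$ is the deterministic paging ratio of Sleator and Tarjan [19]. A factor of the form of $\Lambda$ is the ratio of online facility location [11]. Admitting a point with probability proportional to its cost is due to Meyerson [16], and was used for low-rank approximation in [2]. Our removal rule adapts the credits and rent of LANDLORD [22], with credits defined through Gram determinants. Determinants were used to bound the size of a growing dictionary in [20].

## 2 Background

**Notation** Logarithms are natural, $\preceq$ is the positive semi-definite (PSD) order, and an empty determinant equals one. We write $\mathrm{dist}(\phi,U)$ for the distance from a vector to a subspace. Throughout, $1\le k\le m$, $q=m-k+1$ and $\rho=m/q$.

**Kernels** A kernel $\mathcal K$ has an RKHS $\mathcal H$, and the point $\mathbf x_t$ has feature vector $\phi_t\in\mathcal H$. The kernel matrix $\mathbf K_T$ has eigenvalues $\lambda_i$ and effective dimension $d_{\rm eff}(\gamma)=\sum_i\lambda_i/(\lambda_i+\gamma)$. We fix a price $\gamma>0$ and a number $\kappa\ge16$, and consider streams with

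$$\mathrm{Tr}\,\mathbf K_T=\sum_t\|\phi_t\|^2\le\kappa\gamma .$$

If $\mathcal K(\mathbf x,\mathbf x)\le1$, any $\kappa\ge T/\gamma$ will do.

**Nyström embeddings on a budget** For a dictionary $\mathcal I$, let $\mathcal H_{\mathcal I}=\mathrm{span}\{\phi_i:i\in\mathcal I\}$. An online rule with budget $m$ starts from $\mathcal I_0=\emptyset$. After seeing $\mathbf x_t$, it chooses $\mathcal I_t\subseteq\{1,\dots,t\}$ with $|\mathcal I_t|\le m$. If it makes $J$ insertions in total, it pays

$$\mathrm{COST}=\gamma J+\mathrm{ERR},\qquad \mathrm{ERR}=\sum_t\mathrm{dist}^2(\phi_t,\mathcal H_{\mathcal I_t}).$$

The comparator knows the stream in advance and is not restricted to data points.

**Definition 1.** *A $k$-schedule is a sequence of subspaces $U_0=\{0\},U_1,\dots,U_T$ of dimension at most $k$. Its number of loads and its error are*

$$N=\sum_t\big(\dim U_t-\dim(U_t\cap U_{t-1})\big),\qquad D=\sum_t\mathrm{dist}^2(\phi_t,U_t).$$

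*Let $\mathrm{OPT}_k$ be the infimum of $\gamma N+D$ over $k$-schedules. The competitive ratio $\mathrm{CR}(k,m,\kappa)$ is the infimum of all $c$ for which some randomized online rule with budget $m$ has $\mathbb E\,\mathrm{COST}\le c\,\mathrm{OPT}_k$ for every kernel and every fixed stream with $\mathrm{Tr}\,\mathbf K_T\le\kappa\gamma$.*

One schedule holds the principal directions with $\lambda_i>\gamma$ throughout. There are at most $2d_{\rm eff}(\gamma)$ of them, so

$$\mathrm{OPT}_k\le\sum_i\min\{\lambda_i,\gamma\}\le2\gamma\, d_{\rm eff}(\gamma)\qquad\text{if }k\ge2d_{\rm eff}(\gamma).\tag{1}$$

On a drifting stream, a much smaller $k$ can give the same cost.

**Online kernel learning** In round $t$ the learner sees $\mathbf x_t$, predicts $\widehat y_t$, and receives a loss $\ell_t$. Its regret is $R_T(\mathbf w)=\sum_t\big(\ell_t(\widehat y_t)-\ell_t(\phi_t^{\mathsf T}\mathbf w)\big)$, for comparators in $\mathcal S=\{\mathbf w:|\phi_t^{\mathsf T}\mathbf w|\le C\ \text{for all } t\}$. We use the Lipschitz and curvature conditions of [4] in scalar form.

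**Assumption 1.** *Let $\psi(\xi)=\xi-\sigma\xi^2/2$ with $\sigma>0$. For all $y,y'\in[-C,C]$, we have $|\ell_t'(y)|\le L$ and $\ell_t(y)-\ell_t(y')\le\psi\big(\ell_t'(y)(y-y')\big)$.*

The assumption is preserved when $\sigma$ decreases, so we take $2\sigma CL\le1$.

## 3 The LEASE algorithm

A small example shows what separates directions from pages. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_n$ with $n\ge2$, and present the *ladder*

$$\phi_j=\sqrt{2\gamma/n}\,\big(n^{j/2}\mathbf e_0+\mathbf e_j\big),\qquad j=1,\dots,n .$$

A schedule that holds $\mathbf e_0$ pays $3\gamma$. Yet each $\phi_j$ has squared distance at least $\gamma$ from the span of its predecessors, as one sees by testing against $\mathbf e_0-\sum_{1\le i<j}n^{i/2}\mathbf e_i$. Every dictionary therefore pays at least $n\gamma$. The trace is of order $\gamma n^{n-1}$, so $n$ can be of order $\Lambda$.

The example suggests how to value an SV. Losing the top of a ladder lets the adversary replay it, so an SV is worth about the *logarithm* of its distance from the others. Removal by age ignores this value. Removal by distance alone keeps a large SV long after it has stopped being useful.

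LEASE gives each SV a weight, and calls the logarithm of its weighted squared distance from the others its *credit*. When a candidate finds the dictionary full, all SVs pay the same *rent* until one of them runs out of credit. The rent is capped by the candidate's own weighted squared residual, so a weak candidate cannot displace a valuable SV at once.

> **Algorithm 1: LEASE**
>
> **Input:** budget $m$, price $\gamma$, parameters $\varepsilon$ and $s$. Start with $\mathcal I=\emptyset$. In round $t$:
>
> 1. Set $z_t=\mathrm{dist}^2(\phi_t,\mathcal H_{\mathcal I})/(\varepsilon\gamma)$ and $p_t=\min\{1,z_t\}$. With probability $1-p_t$, end the round.
> 2. Otherwise $t$ is a *candidate*. Give it weight $b_t=s/(\varepsilon\gamma p_t)$, and let $h=b_t\,\mathrm{dist}^2(\phi_t,\mathcal H_{\mathcal I})=s\max\{1,z_t\}$.
> 3. If $|\mathcal I|<m$, insert $t$ and end the round.
> 4. For $i\in\mathcal I$, compute the credit $c_i=\log\big(b_i\,\mathrm{dist}^2(\phi_i,\mathcal H_{(\mathcal I\cup\{t\})\setminus\{i\}})\big)$. Let $c=\min_ic_i$.
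> 5. Set the rent $u=\min\{h,\max\{c,0\}\}$, and multiply $b_i$ by $e^{-u}$ for all $i\in\mathcal I$.
> 6. If $c\le h$, replace a minimizer of $c_i$ by $t$. Otherwise discard $t$.

A candidate never lies in $\mathcal H_{\mathcal I}$. Hence the SVs and the candidate are linearly independent, and all credits are finite.

**Computational complexity** The squared distance of a vector from the other members of an independent family is the reciprocal of its diagonal entry in the inverse Gram matrix. It therefore suffices to maintain the inverse kernel matrix of $\mathcal I$ as one row and column are added or removed. A round takes at most $m+1$ kernel evaluations and $\mathcal O(m^2)$ arithmetic operations. Removed and discarded points are never needed again.

## 4 Competitive and regret guarantees

**Theorem 1** (proof in App. A)**.** *Let $0<\varepsilon\le1/4$, $s>1$ and $\varepsilon s\ge\log s$. For every $k\le m$ and every $k$-schedule with $N$ loads and error $D$, LEASE satisfies*

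$$\mathbb E\,\mathrm{COST}\le\frac{1+\varepsilon}{1-3\varepsilon}\cdot\frac{\rho}{\log s}\left(\gamma N\log\Big(1+\frac{\rho s\kappa}{\varepsilon^2}\Big)+\frac{2\rho s}{\varepsilon^2}D\right).\tag{2}$$

**Remark (bound)** The parameter $s$ trades the charge for the comparator's loads against the charge for its error. With $\varepsilon=1/4$ and $s=\max\{16,\log\kappa\}$, a single run satisfies

$$\mathbb E\,\mathrm{COST}=\mathcal O(\Lambda)\,\mathrm{OPT}_k\qquad\text{for all }k\le m/2,\tag{3}$$

with an absolute constant.

**Theorem 2** (proof in App. B)**.** *Let $0<\varepsilon\le1/4$, and let $n\ge1$ be an integer with $\frac{4m^2}{\varepsilon}\big(9\rho^2n/\varepsilon^4\big)^n\le\kappa$. Then*

$$\mathrm{CR}(k,m,\kappa)\ge\frac{1-2\varepsilon}{1+3\varepsilon}\,\rho\, n .$$

*This holds for the linear kernel in dimension at most $2m$. It remains true for online rules that hold arbitrary subspaces of dimension at most $m$ and pay as in Def. 1.*

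**Corollary 1.** *Let $\kappa\to\infty$ with $m=\kappa^{o(1)}$ and $\rho=(\log\kappa)^{o(1)}$, for instance with $k$ and $m$ fixed. Then $\mathrm{CR}(k,m,\kappa)=(1+o(1))\rho\Lambda$, and LEASE attains this ratio.*

*Proof.* Take $\varepsilon=1/\log\log\kappa$. In Thm. 1 take $s=\varepsilon^3\log(\kappa)/\rho$. Then $\log s=(1-o(1))\log\log\kappa$, and the bracket in (2) is at most $(1+o(1))(\gamma N+D)\log\kappa$. In Thm. 2 take

$$n=\left\lfloor\frac{\log\big(\varepsilon\kappa/(4m^2)\big)}{\log(9\rho^2\varepsilon^{-4}\log\kappa)}\right\rfloor.\tag{4}$$

This is admissible because $n\le\log\kappa$, and it equals $(1-o(1))\Lambda$. ∎

**Remark (comparison with paging)** In ordinary paging with $m=k$, randomization lowers the ratio from $k$ to $\Theta(\log k)$ [10]. Here the factor $k$ survives randomization. A random page out of $k+1$ is usually cached, whereas a random direction in $\mathbb R^{k+1}$ almost surely is not.

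The next result places no restriction on $\rho$. Its rule remembers removed points, and we do not claim that it is efficient.

**Theorem 3** (proof in App. C)**.** *For all $k\le m$ and $\kappa\ge16$, $\mathrm{CR}(k,m,\kappa)\le24\rho\Lambda$.*

For $m\le\kappa^{1/10}$, Thm. 2 with $\varepsilon=1/4$ and (4) gives $\mathrm{CR}=\Omega\big(\rho\log\kappa/\log(\rho\log\kappa)\big)$. In this range the two bounds match up to constants whenever $\rho$ is polylogarithmic in $\kappa$. For larger $\rho$, a gap of order $\log\rho/\log\log\kappa$ remains.

**Remark (adaptive streams)** The proof of Thm. 1 also covers adaptively chosen points, provided the schedule is fixed in advance and $D$ is replaced by $\mathbb ED$. In that setting the factor $\rho^2$ in front of $D$ is necessary.

To see this, let $\tau=q/(m+1)$, and let $\boldsymbol\Pi$ be an orthogonal projection of rank $q$ on $\mathbb R^{m+1}$ with constant diagonal $\tau$. It exists by the Schur–Horn theorem. Take the $m+1$ columns of $\big(2\gamma(\mathbf I-\boldsymbol\Pi+\tau\boldsymbol\Pi)\big)^{1/2}$. Each has squared distance at least $\gamma$ from the span of the others, and $2\tau^2\gamma$ from the $k$-dimensional kernel of $\boldsymbol\Pi$. Requesting a column outside the dictionary for $\lceil k/\tau^2\rceil$ rounds forces a ratio of at least $\rho^2/3$, with $\kappa$ polynomial in $m$.

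We now return to learning. The analysis in [4] uses a dictionary that is spectrally accurate on the whole past, which a small budget cannot provide. It turns out that controlling COST is enough.

**Theorem 4** (proof in App. D)**.** *Suppose that $\mathcal K(\mathbf x,\mathbf x)\le1$, Asm. 1 holds, and $\alpha\ge\sigma L^2\gamma/2$. On top of any online rule with budget $m$, the Newton learner of App. D takes $\mathcal O(m^2)$ time per round and per dictionary change. For all $\mathbf w\in\mathcal S$ it satisfies*

$$R_T(\mathbf w)\le\frac{\mathrm{COST}}{\gamma}\left(2\alpha\|\mathbf w\|^2+\frac1{2\sigma}\log\Big(1+\frac{\sigma L^2T}{\alpha}\Big)\right)+\frac{L^2T\gamma}{\alpha}.\tag{5}$$

**Remark (regret comparison)** Treat $\sigma,L,\alpha$ and $\|\mathbf w\|$ as constants, and let $\gamma=\alpha/T$ as in [4]. By (3) and (5), LEASE with $m=2k$ has expected regret

$$\mathcal O\left(1+\frac{\mathrm{OPT}_k}{\gamma}\cdot\frac{\log^2T}{\log\log T}\right)$$

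at $\mathcal O(k^2)$ time per step. When $k\ge2d_{\rm eff}(\gamma)$, (1) makes this linear in $d_{\rm eff}(\gamma)$, whereas the bound in [4] is a product of two effective dimensions. In that regime, sharper bounds are already available for the squared loss [14, 15].

The new regime is $k\ll d_{\rm eff}(\gamma)$. Suppose the stream stays within total squared distance $\gamma N$ of a $k$-schedule with $N\gg k$ loads. The effective dimension can then be of order $N$, in which case the dictionaries of [4, 5, 14, 15] hold $\Omega(N)$ points. We obtain regret $\widetilde{\mathcal O}(N)$ with $2k$ points.

## 5 Conclusions

A dictionary of fixed size can follow the best moving embedding, and the exact asymptotic price of not knowing the future is $\rho\log\kappa/\log\log\kappa$. An efficient rule achieves it by valuing SVs through logarithmic volume and charging them rent. Two questions remain for budgets with very little slack: whether Thm. 3 is tight when $\rho$ is superpolylogarithmic in $\kappa$, and whether an efficient rule can match it.

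## A Proof of Theorem 1: Analysis of LEASE

**The potential** Let $\mathbf G$ be the Gram matrix of the vectors $\sqrt{b_i}\,\phi_i$, $i\in\mathcal I$. For the comparator's current subspace $U$, let $\mathbf G_U$ be the Gram matrix of their projections on $U^\perp$. Then $\mathbf G-\mathbf G_U$ is PSD with rank at most $k$. Set $\mu=\varepsilon/\rho\le1$, $\beta=\rho/(1-3\varepsilon)\ge1$, and

$$\Psi=\beta\log\det(\mathbf I+\mathbf G_U/\mu)-\log\det\mathbf G .$$

Initially $\Psi=0$, and $\Psi\ge0$ whenever $U=\{0\}$.

Let $W$ be the sum of $s\|\phi_t\|^2/(\varepsilon\gamma p_t)$ over all candidates. Weights only decrease, so $\mathrm{Tr}\,\mathbf G\le W$ at all times. Moreover, $\mathbb EW\le s\kappa/\varepsilon$.

**Moves of the comparator** In round $t$ the comparator moves first. It shrinks $U_{t-1}$ to $U_{t-1}\cap U_t$ one dimension at a time, and then enlarges it to $U_t$. After round $T$ it shrinks to $\{0\}$. In total it removes exactly $N$ dimensions.

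Enlarging $U$ cannot increase $\Psi$. Removing one dimension adds to $\mathbf G_U$ a PSD matrix of rank at most one and trace at most $W$. All moves together therefore increase $\Psi$ by at most

$$\beta N\log(1+W/\mu).\tag{6}$$

**Rent** Let $t$ be a candidate and put $\theta_t=b_t\,\mathrm{dist}^2(\phi_t,U_t)$. Suppose that the dictionary is full and $u>0$. Charge the rent continuously, multiplying the old weights by $e^{-v}$ for $v\in[0,u]$. Then

$$\frac{d\Psi}{dv}=m-\beta\big(m-\mathrm{Tr}(\mathbf I+\mathbf G_U/\mu)^{-1}\big).\tag{7}$$

Let $\widehat{\mathbf G}$ and $\widehat{\mathbf G}_U$ be the corresponding matrices of order $m+1$ with the candidate appended. Since $v\le u\le c$, the first $m$ diagonal entries of $\widehat{\mathbf G}^{-1}$ are $e^{v-c_i}\le1$. The last is $1/h$. Define

$$\mathbf R=\mathrm{Diag}(\mu,\dots,\mu,\varepsilon h),\qquad \mathbf X=\mathbf R^{-1/2}\widehat{\mathbf G}\mathbf R^{-1/2},\qquad \mathbf X_U=\mathbf R^{-1/2}\widehat{\mathbf G}_U\mathbf R^{-1/2}.$$

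The difference $\mathbf X-\mathbf X_U$ has rank at most $k$, so $\lambda_i(\mathbf X_U)\ge\lambda_{i+k}(\mathbf X)$, with eigenvalues in decreasing order. Hence

$$\mathrm{Tr}(\mathbf I+\mathbf X_U)^{-1}\le k+\mathrm{Tr}\,\mathbf X^{-1}\le k+m\mu+\varepsilon\le k+2\varepsilon q .$$

For a positive definite matrix, each diagonal block of the inverse dominates the inverse of that block. Applying this to the old points and to the candidate gives

$$\mathrm{Tr}(\mathbf I+\mathbf X_U)^{-1}\ge\mathrm{Tr}(\mathbf I+\mathbf G_U/\mu)^{-1}+1-\frac{\theta_t}{\varepsilon h}.$$

Together, the two inequalities yield

$$m-\mathrm{Tr}(\mathbf I+\mathbf G_U/\mu)^{-1}\ge(1-2\varepsilon)q-\frac{\theta_t}{\varepsilon h}.$$

As $\beta q=m/(1-3\varepsilon)$, (7) gives $d\Psi/dv\le-\varepsilon+\beta\theta_t/(\varepsilon h)$. Because $u\le h$, the rent changes $\Psi$ by at most

$$-\varepsilon u+\beta\theta_t/\varepsilon.\tag{8}$$

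This also holds, with $u=0$, when no rent is charged.

**Insertion and removal** Suppose that $t$ is inserted. We account for the insertion before the removal. The insertion increases $\log\det\mathbf G$ by $\log h\ge\log s$. It increases $\log\det(\mathbf I+\mathbf G_U/\mu)$ by at most $\log(1+\theta_t/\mu)\le\rho\theta_t/\varepsilon$.

The removal, if there is one, changes $\log\det\mathbf G$ by $u-c$. This is nonnegative because here $u=\max\{c,0\}$. The removal cannot increase $\log\det(\mathbf I+\mathbf G_U/\mu)$, so it does not increase $\Psi$.

**Cost of a round** Define $\pi_t=\log s$ if $t$ is inserted, $\pi_t=\varepsilon h$ if $t$ is a discarded candidate, and $\pi_t=\theta_t=0$ if $t$ is not a candidate. A discarded candidate has $u=h$. By (8) and the previous step, in every case the algorithm's action changes $\Psi$ by at most

$$-\pi_t+2\beta\rho\,\theta_t/\varepsilon.\tag{9}$$

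An inserted point costs $\gamma$. A discarded candidate costs $\varepsilon\gamma z_t$ and has $\pi_t\ge\max\{1,z_t\}\log s$. Thus every candidate costs at most $\gamma\pi_t/\log s$ and has $\pi_t\ge\log s$. A point that is not a candidate has $z_t=p_t$ and costs $\varepsilon\gamma p_t$. Conditionally on the past and on $\mathbf x_t$, it follows that

$$\mathbb E[\text{cost of round }t]\le\frac{(1+\varepsilon)\gamma}{\log s}\,\mathbb E\pi_t,\qquad\mathbb E\theta_t\le\frac{s}{\varepsilon\gamma}\mathrm{dist}^2(\phi_t,U_t).$$

**Bounding the cost** Sum (6) and (9), and use that $\Psi$ starts at zero and ends nonnegative. Taking expectations and applying Jensen's inequality to $W$,

$$\mathbb E\sum_t\pi_t\le\beta N\log\Big(1+\frac{\rho s\kappa}{\varepsilon^2}\Big)+\frac{2\beta\rho s}{\varepsilon^2\gamma}D .$$

Multiplying by $(1+\varepsilon)\gamma/\log s$ gives (2). ∎

## B Proof of Theorem 2: Lower bound

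**The stream** By scaling, let $\gamma=1$. Put

$$r=\lceil\varepsilon q\rceil,\qquad d=m+r\le2m,\qquad M=1+8\rho^2n/\varepsilon^4 .$$

A *random ladder* consists of the $n$ points $\mathbf y_j=\sqrt M\,\mathbf y_{j-1}+\boldsymbol\xi_j$ in $\mathbb R^d$. Here $\mathbf y_0=0$, and the $\boldsymbol\xi_j$ are independent centered Gaussians with covariance $\frac{4}{\varepsilon^2r}\mathbf I_d$. We call $\mathbf y_n$ the *top* of the ladder. Since $d/r\le1+\rho/\varepsilon$, the quantity $V=\mathbb E\|\boldsymbol\xi_j\|^2$ satisfies

$$V\le\frac{8\rho}{\varepsilon^3},\qquad\frac{V}{M-1}\le\frac{\varepsilon}{\rho n}.\tag{10}$$

The stream has $P=\lceil m/\varepsilon\rceil$ phases, each made of $d-1$ independent ladders. The total number $B$ of ladders satisfies $Pm\le B\le4m^2/\varepsilon$.

We have $\mathbb E\|\mathbf y_j\|^2\le VM^n/(M-1)$. By (10), the expected trace is at most $\varepsilon BM^n\le\varepsilon\kappa$. If the running trace is about to exceed $\kappa$, we replace the current and all later points by zero. By Markov's inequality, this truncation has probability at most $\varepsilon$. It cannot increase $\mathrm{OPT}_k$.

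**Bounding the online cost** Consider the untruncated stream, extending the rule arbitrarily once the trace exceeds $\kappa$. Condition on everything before a given round. The rule holds a subspace of dimension at most $m$, so some $r$-dimensional subspace of $\mathbb R^d$ is orthogonal to it. The projection $Z$ of the next point on that subspace is Gaussian, with some mean and covariance $\frac4{\varepsilon^2r}\mathbf I_r$. Hence

$$\mathbb P(\|Z\|^2<1)\le e^{r/2}\,\mathbb Ee^{-r\|Z\|^2/2}\le\Big(\frac{e}{1+4/\varepsilon^2}\Big)^{r/2}\le\varepsilon .$$

If $\|Z\|^2\ge1$, the rule either loads a direction or suffers error at least one. Allowing for truncation, each round costs at least one with probability at least $1-2\varepsilon$. Therefore

$$\mathbb E\,\mathrm{COST}\ge(1-2\varepsilon)Bn.\tag{11}$$

**Bounding the comparator's loads** We construct a schedule that contains the top of each ladder for the whole of that ladder. Let $a=d-k\ge1$. Consider a phase with tops $\mathbf v_1,\dots,\mathbf v_{d-1}$, and suppose it starts from a $k$-dimensional subspace $U^0$ independent of them.

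For $0\le j\le a$, put $F_j=U^0+\mathrm{span}(\mathbf v_1,\dots,\mathbf v_j)$. Almost surely $\dim F_j=k+j$, so $F_a=\mathbb R^d$. Define, going backwards,

$$U^a=\mathrm{span}(\mathbf v_a,\dots,\mathbf v_{d-1}),\qquad U^j=\mathrm{span}(\mathbf v_j)+(U^{j+1}\cap F_j)\quad(1\le j<a).$$

Then $\mathbf v_j\in U^j\subseteq F_j$ for $1\le j\le a$, and $\dim U^a=k$ almost surely.

For $0\le j<a$, the space $F_j$ is a hyperplane of $F_{j+1}$ that misses $\mathbf v_{j+1}$. So $U^{j+1}\cap F_j$ has codimension exactly one in $U^{j+1}$. This intersection lies in $U^j$, including for $j=0$, since $F_0=U^0$. It follows that $\dim U^j\le k$ for all $j$, and that passing from $U^j$ to $U^{j+1}$ takes at most one load.

Serve ladder $j$ with $U^{\min\{j,a\}}$, and start the next phase from $U^a$. For the first phase take any fixed $U^0$, at the price of at most $k$ extra loads. Since $a=q+r-1\le(1+\varepsilon)q$ and $k\le\varepsilon Pq$,

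$$N\le k+Pa\le(1+2\varepsilon)Pq\le(1+2\varepsilon)B/\rho .$$

**Bounding the comparator's error** Within a ladder,

$$\mathbf y_j-M^{-(n-j)/2}\mathbf y_n=-\sum_{i>j}M^{-(i-j)/2}\boldsymbol\xi_i .$$

The expected squared distance of $\mathbf y_j$ from the line through the top is thus at most $V/(M-1)$. By (10), $\mathbb ED\le\varepsilon B/\rho$, and so $\mathbb E\,\mathrm{OPT}_k\le(1+3\varepsilon)B/\rho$.

A ratio that holds for every fixed stream also holds on average over streams. Comparing with (11) proves the theorem. ∎

## C Proof of Theorem 3: Budgets without slack

For a list of vectors with Gram matrix $\mathbf G$, let $e_j$ be the sum of the principal minors of order $j$. This is also the $j$-th elementary symmetric polynomial of the eigenvalues of $\mathbf G$. *Volume sampling* of order $m$ draws a set of size $m$ with probability proportional to its principal minor. It is strongly Rayleigh [1], and so has the stochastic covering property [17]. We use this in the following form.

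**Proposition 1** ([1, 17])**.** *Suppose that volume sampling includes an element $t$ with probability strictly between 0 and 1. Then a sample $S$ conditioned to exclude $t$ and a sample $S'$ conditioned to include $t$ can be coupled so that $S'\subseteq S\cup\{t\}$.*

**The rule** Let $s=2\log\kappa$. The rule keeps a weighted list of all candidates. Let $l$ be the minimum of $m$ and the length of the list, and let $\nu$ be volume sampling of order $l$ from the list. In round $t$, compute from the list alone

$$z_t=\mathbb E_{S\sim\nu}\,\mathrm{dist}^2(\phi_t,\mathcal H_S)/\gamma,\qquad p_t=\min\{1,z_t\}.$$

With probability $p_t$, make $t$ a candidate and append $\sqrt{s/(\gamma p_t)}\,\phi_t$ to the list. Then multiply all weights by the largest factor in $(0,1]$ for which $e_{m+1}\le e_m$. This rescaling leaves $\nu$ unchanged.

Between rounds, the dictionary has law $\nu$ given the history of the list. Until there are more than $m$ candidates, it is the whole list. After that, the new law conditioned to exclude $t$ is the old law. By Prop. 1 we can therefore pass from the old sample $S$ to a new sample $S'\subseteq S\cup\{t\}$.

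In a candidate round, the rule first inserts $t$, removing an arbitrary point if necessary, so that the error is zero. It then moves to $S'$, and this move is booked in the next round. The two steps take at most two insertions. The expected error incurred in round $t$ when $t$ is not a candidate is at most $\gamma p_t$. If $Q$ is the number of candidates, we obtain

$$\mathbb E\,\mathrm{COST}\le3\gamma\,\mathbb EQ .$$

**Bounding the number of candidates** Define $\mathbf G_U$ for the list as in App. A, and let

$$\Psi=4\rho\log\det(\mathbf I+\mathbf G_U)-F,\qquad F=\log(e_l+e_{l+1}).$$

Initially $\Psi=0$. When $U=\{0\}$ we have $\Psi\ge0$, because $\det(\mathbf I+\mathbf G)=\sum_je_j$.

Appending a candidate adds $e_l\,s z_t/p_t\ge se_l$ to $e_{l+1}$. If the list had fewer than $m$ entries, $F$ increases by at least $\log s$. Otherwise $e_{m+1}\le e_m$ held beforehand, and $F$ increases by at least $\log(s/2)$. The same step increases $\log\det(\mathbf I+\mathbf G_U)$ by at most $s\,\mathrm{dist}^2(\phi_t,U_t)/(\gamma p_t)$.

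Now rescale continuously by $e^{-v}$. During the rescaling $e_{m+1}\ge e_m>0$, and $F$ decreases at rate at most $m+1$. Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $\mathbf G$. As in [12], for $j\le m$,

$$(m+1-j)\,e_{m+1}\le e_m\sum_{i>j}\eta_i,$$

because each monomial of $e_{m+1}$ contains at least $m+1-j$ indices above $j$.

Take $j=\max\{k,\#\{i:\eta_i>1\}\}$. This gives $\sum_{i>k}\min\{1,\eta_i\}\ge q$, which is also immediate if $j>m$. By interlacing, $\log\det(\mathbf I+\mathbf G_U)$ decreases at rate at least $\sum_{i>k}\eta_i/(1+\eta_i)\ge q/2$. Since $2\rho q\ge m+1$, rescaling does not increase $\Psi$.

The comparator's moves are bounded as in (6), now with expected total weighted trace at most $s\kappa$. Thus

$$\log(s/2)\,\mathbb EQ\le4\rho\big(N\log(1+s\kappa)+sD/\gamma\big).$$

For $\kappa\ge16$ we have $1+s\kappa\le\kappa^2$. Hence $\mathbb E\,\mathrm{COST}\le24\rho\Lambda(\gamma N+D)$. ∎

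## D Proof of Theorem 4: Regret analysis

**The learner** We run the online Newton step [13] on the current span. Its state is a vector $\boldsymbol\omega$ in that span and a positive definite operator $\mathbf A$ on it. Dictionary changes are processed one at a time, removals first.

- If the span loses a dimension and $\mathbf P$ projects on the new span, set $\boldsymbol\omega\leftarrow\mathbf P\boldsymbol\omega$ and $\mathbf A^{-1}\leftarrow\mathbf P\mathbf A^{-1}\mathbf P$, restricted to the new span.
- If the span gains an orthogonal direction, keep $\boldsymbol\omega$ and extend $\mathbf A$ by $\alpha$ on that direction.

Let $\mathbf P_t$ project on $\mathcal H_{\mathcal I_t}$. The learner computes $\bar y=\phi_t^{\mathsf T}\boldsymbol\omega$ and clips it to $[-C,C]$ to obtain $\widehat y_t$. In the spirit of [8], it corrects the derivative $g=\ell_t'(\widehat y_t)$ instead of projecting $\boldsymbol\omega$:

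$$\widehat g=\begin{cases}g&\text{if }|\bar y|\le C,\\0&\text{if }|\bar y|>C\text{ and }g\bar y\le0,\\2Cg/(|\bar y|+C)&\text{otherwise.}\end{cases}$$

With $\mathbf g_t=\widehat g\,\mathbf P_t\phi_t$, the update is $\mathbf A'=\mathbf A+\sigma\mathbf g_t\mathbf g_t^{\mathsf T}$ and $\boldsymbol\omega'=\boldsymbol\omega-\mathbf A'^{-1}\mathbf g_t$.

We store $\boldsymbol\omega$ and $\mathbf A^{-1}$ in the orthonormal coordinates given by a Cholesky factor of the dictionary's kernel matrix. A removal takes $\mathcal O(m)$ Givens rotations, so every operation costs $\mathcal O(m^2)$.

**Bounding one loss** Let $y^*=\phi_t^{\mathsf T}\mathbf w$ and $\xi=\widehat g(\bar y-y^*)$. We claim that

$$|\xi|\le2CL\le1/\sigma\qquad\text{and}\qquad\ell_t(\widehat y_t)-\ell_t(y^*)\le\psi(\xi).$$

For $|\bar y|\le C$ this is Asm. 1. By symmetry, it remains to treat $\bar y>C$. If $g\le0$, the loss difference is at most $g(C-y^*)\le0=\psi(0)$. If $g>0$, then

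$$C-y^*\le\frac{2C(\bar y-y^*)}{\bar y+C}\le2C,$$

and the claim follows because $\psi$ is increasing on $(-\infty,1/\sigma]$.

Let $\boldsymbol\Delta_t=\boldsymbol\omega-\mathbf P_t\mathbf w$ and $\mathbf r_t=\phi_t-\mathbf P_t\phi_t$. Then $\mathbf g_t^{\mathsf T}\boldsymbol\Delta_t=\xi+\widehat g\,\mathbf r_t^{\mathsf T}\mathbf w$. Expanding $\psi$, and using $|\xi|\le1/\sigma$ and $|\widehat g|\le L$,

$$\ell_t(\widehat y_t)-\ell_t(y^*)\le\psi(\mathbf g_t^{\mathsf T}\boldsymbol\Delta_t)+2L\|\mathbf w\|\|\mathbf r_t\|+\frac{\sigma L^2}{2}\|\mathbf w\|^2\|\mathbf r_t\|^2.\tag{12}$$

**Telescoping** The update rule and the inequality $\sigma\mathbf g_t^{\mathsf T}\mathbf A'^{-1}\mathbf g_t\le\log(\det\mathbf A'/\det\mathbf A)$ give

$$2\psi(\mathbf g_t^{\mathsf T}\boldsymbol\Delta_t)\le\|\boldsymbol\omega-\mathbf P_t\mathbf w\|_{\mathbf A}^2-\|\boldsymbol\omega'-\mathbf P_t\mathbf w\|_{\mathbf A'}^2+\frac1\sigma\log\frac{\det\mathbf A'}{\det\mathbf A}.$$

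At all times $\alpha\mathbf I\preceq\mathbf A\preceq(\alpha+\sigma L^2T)\mathbf I$. Put $\Gamma=\log(1+\sigma L^2T/\alpha)$.

An insertion increases the squared $\mathbf A$-distance from $\boldsymbol\omega$ to the projection of $\mathbf w$ by at most $\alpha\|\mathbf w\|^2$. It leaves $\log\det(\mathbf A/\alpha)$ unchanged.

A removal replaces $\mathbf A$ by a Schur complement, whose quadratic form is the minimum of the old one over the removed coordinate. So it does not increase that distance. If $\mathbf v$ is the removed unit direction, it lowers $\log\det(\mathbf A/\alpha)$ by $\log(\mathbf v^{\mathsf T}\mathbf A\mathbf v/\alpha)\le\Gamma$.

At the end, $\log\det(\mathbf A/\alpha)$ is at most $\Gamma$ times the final dimension. The removed dimensions and the final dimension add up to at most $J$. Therefore

$$\sum_t\psi(\mathbf g_t^{\mathsf T}\boldsymbol\Delta_t)\le\frac J2\big(\alpha\|\mathbf w\|^2+\Gamma/\sigma\big).$$

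**Bounding the regret** By Cauchy–Schwarz, the second terms of (12) sum to at most

$$2L\|\mathbf w\|\sqrt{T\,\mathrm{ERR}}\le\alpha\|\mathbf w\|^2\,\frac{\mathrm{ERR}}\gamma+\frac{L^2T\gamma}\alpha .$$

Since $\sigma L^2\gamma\le2\alpha$, the third terms sum to at most $\alpha\|\mathbf w\|^2\,\mathrm{ERR}/\gamma$. Adding the three bounds and using $\mathrm{COST}/\gamma=J+\mathrm{ERR}/\gamma$ gives (5). ∎
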